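# A Linearly Stable Spiking Network with a Chaotic Weak-Coupling Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strongly connected networks of active leaky integrate-and-fire neurons with delayed inhibitory pulses, perturbations that keep the order of events die out. Here we prove that this stability need not survive the limit of weak coupling. We construct a network of four nearly identical neurons, with periods long compared to the membrane time constant, whose phase reduction has a positive Lyapunov exponent almost everywhere in a trapping region. In that region the exact spiking dynamics changes character at a scale set by the small coupling strength $\varepsilon$. For most initial states, perturbations much smaller than $\varepsilon$ decay throughout any fixed window of slow time. Shifts of one neuron's phase that exceed a fixed multiple of $\varepsilon$ grow exponentially to order one. The results hold on an open set of parameters. Four neurons are minimal: for two or three strongly connected neurons and almost all detunings, the reduced flow has no positive exponent at almost any point.

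---

Irregular spiking is a basic state of recurrent neural networks [1], and it does not require a positive Lyapunov exponent [2,3]. Jahnke, Memmesheimer and Timme [4,5] found the reason for networks with delayed inhibition and concave rise functions. As long as the order of events is unchanged, each received pulse replaces a timing error by a weighted average of earlier errors. They suggested that such dynamics may be predictable in practice. How large a perturbation is tolerated has mainly been studied numerically, in large random networks. There, stable trajectories lie in thin flux tubes that separate exponentially from one another [6], see also [7]. Rigorous examples of sensitivity in piecewise contracting systems rest on orbits that come arbitrarily close to a discontinuity [8,9]. Weakly coupled networks are usually analyzed through a phase reduction [11], which reproduces stability properties closely in the globally coupled case [12]. One might therefore expect the reduction of an inhibitory network to inherit the stability found in [4].

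In this Letter we show analytically that it need not. We give a network of four neurons, within the class of [4], whose nontrivial Lyapunov exponents are negative at every small coupling strength, whereas its phase reduction is robustly chaotic. Perturbations of the exact dynamics follow the chaotic reduction once they exceed a threshold proportional to the coupling. Thus the condition on the order of events in [4] cannot be dropped, and the tolerated perturbations can be made arbitrarily small while size, connectivity and delay stay fixed. That a staircase approximation of an expanding map mimics chaos at finite resolution is known [10], and chaos of four smoothly coupled phase oscillators has been observed numerically [13]. Here the expanding dynamics is derived from inhibitory integrate-and-fire neurons themselves.

Consider $N$ neurons whose potentials obey
$$
\frac{dV_i}{d\hat t}=I_i-V_i+\sum_{j\ne i}\sum_k\varepsilon_{ij}\,\delta(\hat t-\hat t_{j,k}-\tau_{ij}). \tag{1}
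$$
On reaching the threshold $1$, neuron $j$ sends its $k$th spike at time $\hat t_{j,k}$ and is reset to $0$. If a pulse arrives at that instant, the neuron fires first. Initially the potentials lie in $[0,1)$ and no pulses are in transit. We scale the free periods $T_i$ and the couplings as
$$
T_i=\ln\frac{I_i}{I_i-1}=L-\varepsilon\omega_i,\qquad \varepsilon_{ij}=-\varepsilon w_{ij}(I_i-1),\qquad w_{ij}\ge0 .
$$
The $\omega_i$ are the detunings. The *slow time* is $t=\varepsilon\hat t/L$, and a dot denotes $d/dt$. The letters $c,C$ denote positive constants independent of $\varepsilon$.

The *deadline* $p_i=\hat t+\ln[(I_i-V_i)/(I_i-1)]$ is the time at which neuron $i$ would fire without further input. It is constant between events and increases by $T_i$ at a reset. A pulse from $j$ arriving at $\hat t$ adds $\varepsilon w_{ij}e^{\hat t}$ to $e^{p_i}$. Hence
$$
e^{\hat t_{i,k+1}}=e^{T_i}e^{\hat t_{i,k}}+\varepsilon\sum w_{ij}\,e^{\hat t_{j,l}+\tau_{ij}}, \tag{2}
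$$
summed over the pulses received between the two spikes. A perturbation *preserves the order* if every pulse falls into the same interspike interval of its receiver as before.

Let $n_i$ count the spikes of neuron $i$. Define the phase $\theta_i=n_iL-p_i$ and the link variables $x_{ij}=\theta_i-\theta_j+\tau_{ij}$. We call the sets $x_{ij}\in L\mathbb Z$ *walls*. Every interspike interval is at least $T_i$, so each link delivers boundedly many pulses per period, and all intervals are $L+O(\varepsilon)$. The phase $\theta_i$ jumps by $\varepsilon\omega_i$ at a reset and by $-\ln(1+\varepsilon w_{ij}\zeta_{ij})$ at a pulse, where $\zeta_{ij}=e^{\hat t-p_i}$. The exponent $\hat t-p_i$ lies in $[-L-C\varepsilon,0)$ and equals $x_{ij}+O(\varepsilon)$ modulo $L$.

Spread each jump evenly over the time until the next jump of the same kind. This changes $\theta$ by $O(\varepsilon)$ and gives a Lipschitz curve with
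$$
\dot\theta_i=\omega_i-\sum_jw_{ij}\zeta_{ij}+O(\varepsilon). \tag{3}
$$
Let $Z$ be the $L$-periodic function with $Z(x)=e^x$ on $[-L,0)$. Outside strips of width $C\varepsilon$ around the walls, $\zeta_{ij}=Z(x_{ij})+O(\varepsilon)$. Inside a strip, $\zeta_{ij}=1+O(\varepsilon)$ if the last pulse came just before the receiver fired, and $\zeta_{ij}=e^{-L}+O(\varepsilon)$ if it came just after. The *reduced flow* is the usual phase model [11],
$$
\dot\theta_i=\omega_i-\sum_jw_{ij}Z(x_{ij}), \tag{4}
$$
and we call $w_{ij}Z(x_{ij})$ the *force* of the link.

Our network has $N=4$, a common delay $\tau=19L/60$, and five links:
$$
\omega=\left(\tfrac35,\,1,\,\tfrac54,\,0\right),\qquad
w_{21}=\tfrac15,\quad w_{32}=\tfrac7{20},\quad w_{43}=3,\quad w_{24}=\tfrac54,\quad w_{12}=1 . \tag{5}
$$
It is strongly connected. Write $u=x_{21}$, $v=x_{32}$, $y=x_{43}$, $z=x_{24}$, so that $v+y+z=19L/20$ and $x_{12}=2\tau-u$. On the section $z\equiv L/20$ we use coordinates $(s,r)$ given, modulo $L$, by
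$$
u\equiv\tfrac25L\left(\tfrac1{20}-s\right),\qquad v\equiv\tfrac14L\left(\tfrac1{20}-r\right).
$$
A *cycle* starts on the section and ends when $z$ first reaches its next higher copy. Let
$$
Q=\{0.09\le s\le0.35,\ |r-r_0|\le1/L\},
$$
where $r_0=1/5+O(1/L)$ is specified below.

We prove that for every sufficiently large $L$, statements (i)–(iv) hold for all sufficiently small $\varepsilon$. They hold throughout a neighborhood, independent of $\varepsilon$, of the detunings, the five weights and the five delays.

**(i)** *Bounded order-preserving perturbations decay like $e^{-ct}$, up to a common time shift. In particular, all nontrivial Lyapunov exponents of (1) are negative on every trajectory on which no pulse arrives exactly when its receiver fires.*

**(ii)** *Under the reduced flow (4), almost every point of $Q$ returns to $Q$ after every cycle and has a Lyapunov exponent larger than $1/(25L)$.*

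**(iii)** *Every trajectory of (1) through $Q$ returns to $Q$ after every cycle. Each cycle is long, lasting more than $1.75L$ in slow time, or short, lasting less than $1.65L$. At any return, change the potential of neuron 1 within $[0,1)$ so that $s$ changes by $\delta\ge C\varepsilon$ in absolute value and the state stays in $Q$. If the next $n$ cycles of the two trajectories have the same types, then*
$$
|\tilde s_n-s_n|\ge0.9\,(1.08)^n\,\delta . \tag{6}
$$
*Consequently their types differ within $13\ln(1/\delta)$ cycles.*

**(iv)** *Draw the initial deadlines uniformly from a fixed small cube that a short stretch of (4) carries into the interior of $Q$. Fix $T$, and let $\varepsilon$ be small enough depending on $T$. With probability at least $1-C_T\delta/\varepsilon$, every perturbation of the deadlines of size at most $\delta$ preserves the order, and so decays as in (i), up to slow time $T$.*

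We also prove that smaller networks cannot satisfy (ii) robustly.

**(v)** *Let $N\le3$, with any $L$, any delays and any strongly connected weights. For almost all detunings, almost every point has no positive Lyapunov exponent under (4).*

Statement (i) is the averaging argument of [4]. Let $\Delta_{i,k}$ be the shift of the spike time $\hat t_{i,k}$. Dividing the perturbed version of (2) by the original one shows that $e^{\Delta_{i,k+1}}$ is a weighted average of $e^{\Delta_{i,k}}$ and of the $e^{\Delta_{j,l}}$. Each pulse has a weight between $c\varepsilon$ and $C\varepsilon$. Read these weights as a random walk on spikes, running backwards in time. In one unit of slow time the walk has about $1/\varepsilon$ chances to follow a link. From any start, it therefore reaches neuron 2 and stays there for the rest of that unit with probability at least $c$. So the spread of $e^\Delta$ shrinks by a factor $1-c$ per unit of slow time.

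In the reduced flow, however, a second process acts. The speed of $x_{ij}$ increases whenever it crosses a wall, in either direction, because $Z$ jumps downwards there. Let $\kappa>1$ be the ratio of the speeds after and before. The standard jump rule for perturbations [14] gives
$$
\delta\theta_i\ \longmapsto\ \kappa\,\delta\theta_i+(1-\kappa)\,\delta\theta_j . \tag{7}
$$
This has the form of the averaging rule of [4], but with one weight negative. The spiking network feels (7) only when a perturbation moves the crossing by at least one firing period. We now show that (7) outweighs the averaging in the network (5).

We first study (4) for large $L$, with constants independent of $L$. Call a link *frozen* if its force is $f_{ij}=w_{ij}e^{x_{ij}-nL}$ with a fixed integer $n$. This is the true force for $(n-1)L\le x_{ij}<nL$. At a wall the link *switches*, that is, $n$ changes by one. Write $A\simeq B$ if $A-B$ and its first derivatives with respect to $(s,r)$ are $O(e^{-cL})$.

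We use the following comparison. Over a time $O(L)$, delete forces that are $O(e^{-cL})$ along the resulting simplified trajectory, and change the initial state by an amount $\simeq0$. Suppose the simplified trajectory has bounded forces and boundedly many switches, at speeds bounded away from zero. *Then the final state and the switching times change by amounts $\simeq0$.*

Indeed, between switches the linearized equation is $\delta\dot\theta_i=\sum_jf_{ij}(\delta\theta_j-\delta\theta_i)$, and its propagator is a stochastic matrix. The frozen flow thus does not expand the maximum norm, and errors from deleted forces accumulate at most linearly in time. Each switch amplifies them by a bounded factor. The forces and the factors $\kappa$ along the two trajectories then agree up to $O(e^{-cL})$. Duhamel's formula with stochastic propagators gives the same for the Jacobians. Powers of $L$ are absorbed by decreasing $c$.

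Away from the walls each $\theta_i$ therefore moves on a straight line of slope $\omega_i$. A faster neuron may also *lock* behind a slower one, at the distance from the wall where the force cancels their difference in speed. Start a cycle in $Q$ at $t=L/20$. The initial lines are
$$
z=t,\qquad u=\tfrac25(t-Ls),\qquad v=\tfrac14(t-Lr).
$$
We show that the cycle consists of the five encounters in Table I.

| | Encounter | $t/L$, long cycle | $t/L$, short cycle |
|---|---|---|---|
| A | 2 passes 1; 3 catches up with 2 | $s$; $\ 0.2$ | $s$; $\ 0.2$ |
| B | 3 passes 4 | $0.95$ | $0.76+0.2s$ |
| C | 2 locks behind 4 | $1$ | $1$ |
| D | 1 passes 2 | $(5-2s)/3$ | $(5-2s)/3$ |
| E | 3 passes 4 and releases 2 | $1.76$ | $1.56+0.2s$ |

*Table I. Times of the encounters, up to $O(1/L)$. In a long cycle neuron 3 stays locked behind neuron 2 from A until C. In a short cycle it is released in A.*

Encounter A decides the type of the cycle. For $L/20\le t\le L/2$ only the links $u$ and $v$ matter. Before either switches,
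$$
\dot u=\tfrac25-\tfrac15e^u,\qquad \dot v=\tfrac14+\tfrac15e^u-\tfrac7{20}e^v .
$$
The variables $Y=e^{-u}$ and $D=e^{-u}(e^{-v}-1)$ satisfy the linear equations $\dot Y=-\frac25Y+\frac15$ and $\dot D=-\frac{13}{20}D+\frac1{10}Y-\frac15$. With $\sigma=t-Ls-\frac52\ln2$, the solution that matches the initial lines in the sense of $\simeq$ is
$$
Y=\tfrac12\left(1+e^{-2\sigma/5}\right),\qquad
D=Ke^{-13\sigma/20}+\tfrac15e^{-2\sigma/5}-\tfrac3{13},\qquad
K=2^{-13/8}e^{L(r-s)/4}. \tag{8}
$$
Thus $u$ reaches its wall at $\sigma=0$, with speed $1/5$. In the frozen system $v$ reaches its wall at the unique zero $\sigma_*$ of the decreasing function $D$. From (8),
$$
D\ge\tfrac25\left(Y-\tfrac{14}{13}\right),\qquad \dot D\le-\tfrac25\left(D+\tfrac3{13}\right).
$$
So $v$ approaches its wall only near $\sigma_*$, and it arrives with speed $-\dot D/Y\ge3/35$. Since $D(0)=K-2/65$, the link $v$ arrives first exactly when $K<2/65$.

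If $u$ arrives first, neuron 2 resumes speed $1$. Then $\dot v=-1/10$ just below the wall, and
$$
e^{-v}=\tfrac75+\left(K-\tfrac{28}{65}\right)e^{-\sigma/4}\qquad(\sigma\ge0).
$$
At $t=L/2$ we have $e^{-v}\simeq7/5$, so neuron 3 is locked behind neuron 2. This is the long cycle.

If $v$ arrives first, neuron 3 leaves at speed $5/4$ along the line
$$
u+v=\tfrac{13}{20}\sigma-G,\qquad G=\ln Y(\sigma_*)+\tfrac{13}{20}\sigma_* . \tag{9}
$$
This is the short cycle. In both cases the line of neuron 2 is shifted by the constant $-\ln2$.

It is useful to continue both alternatives slightly past the tie, to the convex sets
$$
Q_0=Q\cap\{K\ge1/65\},\qquad Q_1=Q\cap\{K\le3/65\}.
$$
On $Q_0$ we prescribe that only $u$ switches in A. On $Q_1$ we prescribe that $v$ switches and then $u$. Since $|\sigma_*|\le1/2$ on $Q_1$, the latter requires at worst a bounded stretch of backward flow, which costs a bounded factor in the comparison.

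We need the derivative of $G$ on $Q_1$. Put $k=Ke^{-13\sigma_*/20}$ and $m=\frac15e^{-2\sigma_*/5}$, so that $k+m=3/13$. If $\sigma_*\le0$ then $k\le2/65$, and otherwise $k\le K\le3/65$. As $0<\dot u<2/5$,
$$
0\le G':=\frac{dG}{d\ln K}
=\left(\tfrac{13}{20}-\dot u(\sigma_*)\right)\frac{k}{\frac{13}{20}k+\frac25m}
\le\frac{13}{20}\cdot\frac{3/65}{6/65}=\frac{13}{40}. \tag{10}
$$

Each of the encounters B–E involves just two incoming objects, each a single neuron or a locked pair. Two lines of different slopes can be brought to a standard position by a time shift and a common phase shift. For a given type of cycle, each encounter is therefore a translate of one fixed trajectory, independent of $L$, $s$ and $r$.

These trajectories approach their asymptotic lines exponentially, together with their velocities. The reason is that between switches the $e^{-\theta_i}$ obey a linear system with constant coefficients. The links involved contain no directed cycle and the $\omega_i$ are distinct, so each $e^{-\theta_i}$ is a combination of the functions $e^{-\omega_jt}$. It follows that the outgoing lines pass through the meeting point of the incoming ones, up to constant offsets. It remains to check the outcomes and the crossing speeds. We measure each link variable from the wall concerned.

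In B, $y$ falls through a wall at speed $\nu=1$ (long cycle) or $\nu=5/4$ (short cycle). Afterwards $\dot y=-\nu-3e^y$, and neuron 4 is shifted by a constant.

In C, the speed $q=1-\frac54e^z$ of neuron 2 obeys $\dot q=-q(1-q)$ and falls from $1$ to $0$. Thus neuron 2 locks at $z=-\ln\frac54$. In a long cycle neuron 3 is initially locked behind it, and
$$
\dot v=\tfrac54-q-\tfrac7{20}e^v,\qquad \ddot v=-\dot q-\tfrac7{20}e^v\dot v .
$$
Since $\dot v\to0$ in the past and $-\dot q>0$, we have $\dot v>0$ throughout. Also $\dot v\ge\frac9{10}-q$ below the wall. So $v$ crosses the wall with positive speed, and neuron 3 leaves at speed $5/4$.

In D, $u$ falls through its wall at speed $3/5$. Then $\dot z=1-\frac54e^z-\frac15e^u$, which keeps $\frac54e^z$ in $[\frac45,1]$. Hence $\dot u=\dot z-\frac35\le-\frac25$, and $z$ returns to its locked value without approaching the wall.

In E, $y$ falls through a wall at speed $5/4$. With $f=3e^y$ we then have $\dot y=-f-\frac54$, and $\dot z\ge f-\frac14$ while $z<0$. As long as $y\ge-2\ln\frac54$, we have $f\ge48/25$ and hence $\dot z>|\dot y|/2$. So $z$ covers the distance $\ln\frac54$ to its wall during this stretch and crosses it with speed greater than $1$. Neuron 2 is released.

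Intersecting the successive lines now gives Table I. Long cycles have $s\le0.2+O(1/L)$ and short cycles have $s\ge0.2-O(1/L)$. The encounters B–E are therefore at least $0.05L-O(1)$ apart, and we treat each in a window of half-width $0.02L$. Throughout the cycle, every link we have neglected lies at least $L/100$ below its next wall, so its force is exponentially small. In particular $-0.14L\le u\le0.37L$, so $x_{12}$ never comes near a wall. The comparison thus applies in each window and to the straight motion between windows.

We obtain smooth return maps $F_b:(s,r)\mapsto(s',r')$ on $Q_b$, for $b=0,1$. The flow (4) follows $F_0$ or $F_1$ according to whether $u$ or $v$ reaches its wall first in A. The ties form a smooth curve in $Q_0\cap Q_1$, because $d\sigma_*/d\ln K$ is bounded below there.

Let $PL$ be the time of E. This encounter fixes the relative position of the outgoing lines of neurons 2, 3 and 4. Since $v+y+z=19L/20$, it gives $r'\simeq r_0$ for a constant $r_0=1/5+O(1/L)$, the same for both types. This defines $r_0$. Between D and E the variable $u$ falls at speed $3/5$, so $s'\simeq s+\frac32P-\frac52+\mathrm{const}/L$. Hence
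$$
s'=\begin{cases}s+0.14+O(1/L)&\text{on }Q_0,\\ 1.3\,s-0.16+O(1/L)&\text{on }Q_1.\end{cases} \tag{11}
$$
Up to $O(1/L)$, the images lie in $0.23\le s'\le0.34$ and $0.10\le s'\le0.295$, respectively. So both maps send their domains into the interior of $Q$, and a long cycle is always followed by a short one.

We also need the derivatives, which (11) alone does not control. Changing $s$ shifts only the line of neuron 1. In a long cycle this has no effect on the lines of the other neurons after A, so $\partial s'/\partial s\simeq1$. In a short cycle, $\theta_1$ shifts by $\frac25L\,ds$, $\sigma$ by $-L\,ds$, and $\ln K$ by $-\frac14L\,ds$. By (9), the outgoing line of neuron 3 shifts by $-\frac14L(1-G')\,ds$. This neuron triggers E at speed $5/4$, so $dP=\frac15(1-G')\,ds$. With (10),
$$
\frac{\partial s'}{\partial s}=1+\frac3{10}(1-G')+O(e^{-cL})\ \ge\ 1.2025-O(e^{-cL})\qquad\text{on }Q_1 . \tag{12}
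$$
Apart from $G$, all relations between the lines are affine with coefficients independent of $L$. Thus $|\partial s'/\partial r|\le B$ on both domains for some constant $B$, while both derivatives of $r'$ are $O(e^{-cL})$.

For the difference $(\Delta s,\Delta r)$ of two points in the same convex set $Q_b$, or for a tangent vector, put $W=|\Delta s|-2B|\Delta r|$. For large $L$ the derivative bounds give
$$
W'\ge\lambda_bW,\qquad \lambda_0=0.99,\quad\lambda_1=1.2 . \tag{13}
$$
We now fix such an $L$ and let constants depend on it. All crossings are transversal and the domains are compact. The maps $F_b$ therefore vary continuously in $C^1$ with the parameters, and the preceding conclusions persist in a neighborhood of (5).

The $F_b$ are local diffeomorphisms, so the points that ever hit the curve of ties form a null set. At all other points, (13) expands the tangent vector in the $s$ direction by at least $0.99\cdot1.2=1.188$ per two cycles. A cycle lasts less than $1.8L$, and $(\ln1.188)/(3.6L)>1/(25L)$. This proves (ii).

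We return to the spiking network. We claim that a cycle starting at $\xi\in Q$ satisfies
$$
\xi'=F_b(\xi)+O(\varepsilon)\qquad\text{for some } b \text{ with } \xi\in Q_b, \tag{14}
$$
and stays within $O(\varepsilon)$ of the corresponding reduced trajectory. The boundedly many pulses in transit at the start contribute only $O(\varepsilon)$, even if the potential of neuron 1 has just been changed. Outside the strips, the claim follows from (3) and Gronwall's inequality. At each crossing found above, the link variable has a velocity of one sign, bounded away from zero, for both possible values of $\zeta_{ij}$. The strip is then traversed in slow time $O(\varepsilon)$, whichever values occur, and this adds an error $O(\varepsilon)$.

The only remaining case is a near tie in A, where $u$ and $v$ are due at their walls within a large constant multiple of $\varepsilon$ of each other. Then $\xi\in Q_0\cap Q_1$, and $v=O(\varepsilon)$ when $u$ has left its strip. The wall of $v$ is now repelling. We have $\dot v\le-1/20$ while the pulses of neuron 2 arrive just before neuron 3 fires, and $\dot v\ge1/5$ while they arrive just after. We must exclude that the network lingers at the wall by alternating between the two.

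Suppose a pulse arrives with a lag in $[0,1]$ after a spike of neuron 3. That neuron's deadline then lies at most $T_3+\varepsilon w_{32}e^{1-T_3}$ after the spike. This is less than $T_2=T_3+\varepsilon(\omega_3-\omega_2)$, as $L$ is large. The next pulse follows the present one by at least $T_2$, so it again arrives after neuron 3 has fired, with a larger lag. The change from "before" to "after" is thus irreversible. Hence $v$ leaves its strip within slow time $O(\varepsilon)$, either downwards ($b=0$) or upwards ($b=1$). This proves (14).

By (11) and (14), the spiking trajectories return to $Q$ forever and never make two long cycles in a row. The durations in (iii) are those of Table I. For two trajectories making a cycle of the same type, (13) becomes $W_{n+1}\ge\lambda_bW_n-C_1\varepsilon$. Whenever $W_n\ge200C_1\varepsilon$, and as long as the types agree, we get
$$
W_{n+1}\ge0.985\,W_n,\qquad W_{n+2}\ge1.188\,W_n-2.2\,C_1\varepsilon\ge1.17\,W_n .
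$$
Changing the potential of neuron 1 leaves $r$ unchanged, so $W_0=\delta$. Since $1.08^2<1.17$, inequality (6) follows for $\delta\ge200C_1\varepsilon$. Its left side is at most $0.26$, which bounds the number of cycles with equal types and completes (iii).

To prove (iv), define the *gap* of a pulse as the distance from its arrival to the receiver's current deadline or previous spike, whichever is smaller. This is the relevant part of the margin of [4]. Suppose all gaps up to slow time $T+1$ exceed $2\delta$. By induction with (2), a perturbation of size at most $\delta$ then moves every event by at most $\delta$ and preserves the order up to time $T$. We estimate the probability of a smaller gap, and may assume $2\delta<\varepsilon$.

Divide the initial cube into cubes with sides of order $\varepsilon$, and fix one of them. Its trajectories have boundedly many sequences of types up to time $T+1$. Those with the same sequence stay within $C_T\varepsilon$ of one another, by the argument for (14). They can order a pulse differently, or give it a gap below $\varepsilon$, only while its link is within $C_T\varepsilon$ of a wall. This lasts for a total slow time $O(\varepsilon)$ and so concerns boundedly many pulses. There are therefore boundedly many orders, and boundedly many gaps to consider for each.

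For a fixed order, (2) expresses such a gap as $\ln(\ell_1/\ell_2)$, where $\ell_1,\ell_2$ are linear forms in the $e^{p_k(0)}$ with nonnegative coefficients. This function is defined on the whole small cube and has bounded second derivatives. At a point that realizes the order, its gradient is within $O(\varepsilon)$ of the difference of two distinct rows of the matrix $\partial p/\partial p(0)$.

Each pulse changes this matrix by a factor $\mathbb 1+O(\varepsilon)$, up to an error $O(\varepsilon^2)$ caused by the delay. There are $O((T+1)/\varepsilon)$ pulses, so for small $\varepsilon$ its inverse is bounded by $C_T$. Distinct rows thus differ by at least $c_T$, and one partial derivative of the gap is bounded away from zero throughout the small cube. The gap is therefore at most $2\delta$ in absolute value on a fraction at most $C_T\delta/\varepsilon$ of that cube. Summing over the gaps and averaging over the cubes proves (iv).

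Finally we prove (v). For $N=3$, equation (4) defines a piecewise analytic vector field $X$ on the two-torus of phase differences, and the detunings add an arbitrary constant vector to it. For almost all detunings, no one-sided limit of $X$ vanishes on a wall, and there are only finitely many tangencies. Every zero of $X$ is a hyperbolic sink, since the linearization is the generator of an irreducible Markov chain, taken modulo constants. Surround these finitely many sinks by small forward invariant disks in which the derivative of the flow $\Phi_t$ stays bounded. Outside the disks, $|X|\ge c$.

Two trajectories cannot reach the same point of a wall transversally from opposite sides, because the normal velocity above the wall exceeds that below. So $\Phi_t$ is injective on trajectories with finitely many transversal crossings. Its Jacobian $J(t)=\det D\Phi_t$ satisfies $-CJ\le\dot J\le0$ between crossings and is multiplied by $\kappa\ge1+c$ at each crossing.

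Almost every trajectory is of this kind on every finite time interval. Those that reach a tangency or an intersection of walls after finitely many crossings start on countably many curves. Moreover, the total flux through the walls up to time $t$ is at most $Ct$. By injectivity, the points making at least $n$ crossings by then have area at most $Cte^{Ct}(1+c)^{-n}$, which tends to zero.

Outside the disks, write a perturbation as $\alpha X+\beta X^\perp/|X|^2$. Since $D\Phi_t$ maps $X$ to $X$, we have $\beta(t)=J(t)\beta(0)$. Between crossings $|\dot\alpha|\le C|\beta|$. At a crossing the jump matrix has norm at most $C\kappa$. As $\kappa\ge1+c$, the jump of $\alpha$ is then at most $C|\beta(0)|$ times the jump of $J$. The jumps of $J$ up to time $t$ sum to at most $J(t)+C\int_0^tJ$. Entering a disk costs only a constant factor, so
$$
\sup_{t'\le t}\|D\Phi_{t'}\|\le C\left(1+J(t)+\int_0^tJ(t')\,dt'\right). \tag{15}
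$$
For $N=2$ the derivative is $J$ itself, and (15) holds as well. By injectivity, the integral of $J(t)$ over initial points is at most the volume of the torus. The left side of (15) therefore has mean at most $C(1+t)$. By Markov's inequality and the Borel–Cantelli lemma, it is $O(t^3)$ almost everywhere. This proves (v).

In summary, four inhibitory leaky integrate-and-fire neurons can be linearly stable at every small coupling strength and yet have a robustly chaotic phase reduction. The limits of small perturbation and weak coupling do not commute. Statements (iii) and (iv) place the crossover at perturbations of order $\varepsilon$, the size of the effect of a single pulse. The chaos concerns the slow drift of relative phases, while each neuron fires almost regularly. Our proof needs a large ratio $L$ of firing period to membrane time constant, and we have not determined how large.

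More generally, a negative Lyapunov exponent does not make even a very small spiking network predictable. By (iii), the initial values of $s$ that produce any given sequence of $n$ cycle types, with the rest of the state fixed, form a set of diameter at most $\max\{C\varepsilon,\ 0.3\,(1.08)^{-n}\}$. As in a chaotic system, the precision needed for a forecast grows exponentially with its length, until it reaches the scale $\varepsilon$. We have not decided whether the exact trajectories eventually become periodic. Statement (iii) applies at every return in either case, so any stable periodic orbit through $Q$ is itself exponentially sensitive above that scale.

---

[1] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[2] A. Politi, R. Livi, G.-L. Oppo and R. Kapral, Europhys. Lett. **22**, 571 (1993); A. Politi and A. Torcini, arXiv:0902.2545.

[3] R. Zillmer, R. Livi, A. Politi and A. Torcini, Phys. Rev. E **74**, 036203 (2006).

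[4] S. Jahnke, R.-M. Memmesheimer and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008), arXiv:0705.3214.

[5] S. Jahnke, R.-M. Memmesheimer and M. Timme, Front. Comput. Neurosci. **3**, 13 (2009), arXiv:1308.3363.

[6] M. Monteforte and F. Wolf, Phys. Rev. X **2**, 041007 (2012); see also arXiv:1102.5428.

[7] D. Angulo-Garcia and A. Torcini, arXiv:1403.0464.

[8] E. Catsigeras, arXiv:1106.4081; E. Catsigeras and P. Guiraud, arXiv:1011.1525.

[9] B. Kruglikov and M. Rypdal, arXiv:math/0504187; E. Catsigeras, P. Guiraud, A. Meyroneinc and E. Ugalde, arXiv:1108.1501.

[10] M. Cencini, M. Falcioni, E. Olbrich, H. Kantz and A. Vulpiani, Phys. Rev. E **62**, 427 (2000).

[11] Y. Kuramoto, Physica D **50**, 15 (1991).

[12] A. Politi and M. Rosenblum, arXiv:1504.06126.

[13] O. V. Popovych, Y. L. Maistrenko and P. A. Tass, Phys. Rev. E **71**, 065201(R) (2005).

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides* (Kluwer, Dordrecht, 1988).
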